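# Bootstrapping the maximal deviation of kernel density estimators in polylogarithmic time per replicate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the maximal deviation of a kernel density estimator can be bootstrapped with the full re-sample size $n$ at an expected cost per replicate that is polylogarithmic in $n$. The dimension $d$ is fixed and the kernel is Lipschitz with exponential tails. The density and the mean of the estimator are locally bounded away from zero and infinity, and both $1/h$ and $nh^d$ exceed a fixed power of $\log n$. After $O(n)$ preprocessing, Efron's replicate is reproduced with high probability to within $1/\log n$, for all such bandwidths $h$ at once. For a single bandwidth and a Gaussian or other Gevrey-smooth kernel, nearly linear preprocessing makes the error smaller than every power of $n$. The logarithmic exponents are large, so the results are asymptotic.

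**Keywords:** Kernel, bootstrap, maximal deviation, sublinear algorithm, perfect simulation.

## 1 Introduction

Consider i.i.d. random vectors $X_1,\dots,X_n$ in $\mathbb R^d$ and the kernel estimator $f_n(t;h)=(nh^d)^{-1}\sum_{i=1}^nK((t-X_i)/h)$ of their density. Uniform confidence bands require the distribution of the standardized maximal deviation of $f_n$. Its extreme value limit (Bickel and Rosenblatt (1973)) is approached very slowly, and the bootstrap is much more accurate (Hall (1991)). The price is that every replicate of Efron's (1979) bootstrap needs $n$ new draws.

To reduce this cost, Mojirsheibani (2021) proposed a *virtual* bootstrap with re-sample size $m=n^\nu$. For $d=1$ and $h=n^{-\delta}$, he showed that its unconditional law remains polynomially accurate when $\nu>\delta$. Some such restriction is unavoidable. If $K\ge0$, $K(0)>0$ and $mh^d\to0$, one re-sampled point creates a standardized spike of order $(mh^d)^{-1/2}$, whereas the maximal deviation is $O_P(\sqrt{\log n})$. Thus $m$ cannot be of smaller order than $h^{-d}/\log n$.

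Any method that produces the whole bootstrap curve meets a similar barrier, because the curve has about $h^{-d}$ nearly independent windows. This applies to binning (Hall and Wand (1996)) and to the schemes of Kleiner et al. (2014) and Sengupta et al. (2016). Fast algorithms for multiscale maxima also take linear or nearly linear time per replicate; see Walther (2010) and Huang et al. (2018).

We show that this barrier can be removed while keeping the re-sample size equal to $n$. Our sampler defines an exact Efron re-sample, but generates only the parts of it needed to find and evaluate the maximum. Under the assumptions below, $n$ replicates then cost as much as one ordinary replicate, up to logarithmic factors. We know of no earlier method that reproduces this bootstrap at a cost per replicate polynomially smaller than the number of windows.

The main difficulty is to decide that most of the overlapping windows are unremarkable without looking at them. Lemma 1 does this by passing a small random set of candidates through a sequence of likelihood ratios. Its acceptance step is the union-sampling device of Karp et al. (1989). Related importance samplers estimate small tail probabilities of maxima (Naiman and Priebe (2001), Adler et al. (2012)); here we need draws from the whole distribution. Generating a large random object on demand is an idea found in Goldreich et al. (2010) and Anand and Jerrum (2022). Our second theorem also uses the calibration weights of Deville and Särndal (1992) and an empirical Cramér condition of the kind used in Hall (1992).

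## 2 Main results

### 2.1 The setup and the background

Let $F$ be the law of $X_1$, let $F_n$ be the empirical measure, and let $|\cdot|$ be the maximum norm on $\mathbb R^d$. Put $U=[0,1)^d$. Let $T$ be a closed box with nonempty interior, contained in the interior of $U$.

**Assumption (A).** On $U$, the law $F$ has a density $f$ with $0<f_0\le f\le f_1<\infty$.

**Assumption (B).** One has $\int K=1$, $|K(u)|\le C_Ke^{-|u|}$, and $|K(u)-K(v)|\le C_K|u-v|e^{-|u|}$ for $|u-v|\le1$. Also, $\liminf_{h\to0}\inf_{t\in T}Ef_n(t;h)>0$.

**Assumption (C).** The kernel is infinitely differentiable, and $\sup|\partial^\alpha K|\le C_K^{s+1}(s!)^2$ for every partial derivative of every order $s$.

No smoothness of $f$ is assumed. Under (A), the last condition in (B) is automatic if $K\ge0$ or if $f$ is continuous. Assumption (B) covers the Epanechnikov kernel. Assumption (C), which is used only in Theorem 2, covers Gaussian kernels of any order and the standard bump function.

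Let $X_1^*,\dots,X_n^*$ be an Efron re-sample, i.e., $n$ independent draws from $F_n$. Write $W=\sum_i\delta_{X_i^*}$ for its counting measure, $f_n^*$ for its kernel estimator, and $P^*$ for probability given the data. Define

$$\Gamma^*(t;h)=\sqrt{nh^d}\,\frac{f_n^*(t;h)-f_n(t;h)}{\sqrt{f_n(t;h)}},\qquad \widehat\Gamma^*(t;h)=\sqrt{nh^d}\,\frac{f_n^*(t;h)-f_n(t;h)}{\sqrt{f_n^*(t;h)}},$$

with value zero if the expression under the root is not positive. The bootstrap maximal deviation and its studentized version are

$$M^*(h)=\sup_{t\in T}|\Gamma^*(t;h)|,\qquad \widehat M^*(h)=\sup_{t\in T}|\widehat\Gamma^*(t;h)|.$$

For $d=1$ these are, up to an affine normalization, the statistics of Mojirsheibani (2021) with $m=n$.

Time is counted in the usual real-number model of simulation. Arithmetic, comparisons, memory access, $\exp$, $\log$, evaluating $K$, drawing a uniform variable, and locating a point in a regular grid of at most $n$ cubes each cost one unit. A binomial variable with at most $n$ trials can be drawn in expected time $O(\log n)$ (Devroye (1986, Ch. X)).

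A sequence is *negligible* if it is $O(n^{-A})$ for every $A>0$. We write $\varepsilon_n$ for a nonrandom negligible sequence. For an integer $L=L_n\ge\log n$ and a constant $\kappa$, put

$$\mathcal H=\{h:\ h\le L^{-\kappa},\ \ nh^d\ge L^{\kappa}\}.\tag{1}$$

We assume that this set is nonempty.

**Theorem 1** *Suppose that (A) and (B) hold and that $\kappa=\kappa(d)$ is sufficiently large. There are a randomized algorithm and an event $E_n$, determined by the data and with $P(E_n^c)\le\varepsilon_n$, on which the following holds. After preprocessing in time $O(n)$, each call of the algorithm takes expected time $O(L^\kappa)$ and returns a step function $V$ on $\mathcal H$. The calls are i.i.d. given the data, and each can be coupled with an Efron re-sample so that*

$$P^*\Big\{\sup_{h\in\mathcal H}\max\big(|V(h)-M^*(h)|,\ |V(h)-\widehat M^*(h)|\big)>1/L\Big\}\le\varepsilon_n .$$

**Theorem 2** *Suppose that (A), (B) and (C) hold, that $L=\lceil\log n\rceil$, and that $\kappa=\kappa(d)$ is sufficiently large. There are a randomized algorithm and an event $E_n$, determined by the data and with $P(E_n^c)\le\varepsilon_n$, on which the following holds for every given $h\in\mathcal H$. After preprocessing in time $O(n(\log n)^\kappa)$, each call takes expected time $O((\log n)^\kappa)$ and returns a pair $(V,\widehat V)$. The calls are i.i.d. given the data, and each can be coupled with an Efron re-sample so that*

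$$P^*\big\{|V-M^*(h)|+|\widehat V-\widehat M^*(h)|>\varepsilon_n\big\}\le\varepsilon_n .$$

Neither algorithm uses $f_0$ or $f_1$. Since $E_n$ does not depend on $h$, the bandwidth may be selected from the data, provided that it lies in $\mathcal H$ and is held fixed across re-samples.

In what follows, $n$ is large and $c,C$ are positive constants that do not depend on $n$, $L$ or $h$. The exponent in $L^{O(1)}$ depends only on $d$. The constant $\kappa$ is chosen last, large enough relative to all such exponents.

### 2.2 Preliminary results

We start with a general sampling scheme. There are finitely many *blocks* $b$, each with a random *content* $\xi_b$ of finite range and each assigned to one of the *stages* $1,\dots,\chi$. Given the contents of the earlier stages, the contents in one stage are independent, with laws $P_b$.

There are also finitely many *tests* $k$. Test $k$ has a weight $p_k>0$ and a set $\mathcal B(k)$ of at most $b_0$ blocks, no two in the same stage. For $b\in\mathcal B(k)$, let $\varphi_{k,b}$ be a positive probability density with respect to $P_b$; it may depend on the earlier contents. Suppose that $I_b=\{k:b\in\mathcal B(k)\}$ has at most $G$ elements. The *score* of $k$ after stage $a$ is

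$$s_k^{(a)}=p_k\prod_{b\in\mathcal B(k),\ \mathrm{stage}(b)\le a}\varphi_{k,b}(\xi_b)\prod_{b\in\mathcal B(k),\ \mathrm{stage}(b)>a}(2G).$$

We generate the contents together with sets $\mathcal A_0,\dots,\mathcal A_\chi$ of *active* tests. First, put each $k$ in $\mathcal A_0$ independently with probability $\min(1,s_k^{(0)})$. At stage $a$, a test with no block in that stage keeps its status.

For a block $b$ of stage $a$ and $k\in I_b$, write $s_k=s_k^{(a-1)}$ and $s_k(\xi)=s_k\varphi_{k,b}(\xi)/(2G)$. Let $\Pi_b$ be the law of the pair $(\xi,I)$ obtained by drawing $\xi$ from $P_b$ and putting each $k\in I_b$ in $I$ independently with probability $\min(1,s_k(\xi))$. Using random numbers reserved for $b$, generate $(\xi_b,\mathcal A_a\cap I_b)$ as follows.

(a) If $s_k\ge1$ for some $k\in I_b$, draw the pair from $\Pi_b$.

(b) If all $s_k<1$ and $\mathcal A_{a-1}\cap I_b\neq\emptyset$, put $\pi=1-\prod_{k\in I_b}(1-s_k)$. Pick $k\in I_b$ with probability $s_k/(2G\pi)$, and pick nothing with the remaining probability. If $k$ is picked, draw $\xi$ from $\varphi_{k,b}P_b$. Form $I$ by including $k$, and each other $k'\in I_b$ independently with probability $\min(1,s_{k'}(\xi))$. Accept $(\xi,I)$ with probability $1/\{|I|\max(1,s_k(\xi))\}$.

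(c) In every other case, including no pick or a rejection in (b), call $b$ *quiet*. Put $\mathcal A_a\cap I_b=\emptyset$, and obtain $\xi_b$ by drawing from $\Pi_b$ until $I=\emptyset$.

The probabilities of the picks in (b) sum to at most $1/2$, because $\pi\ge\max_ks_k$.

**Lemma 1** *The contents generated in this way have the prescribed joint law. Given the contents of stages $1,\dots,a$, the tests belong to $\mathcal A_a$ independently, with probabilities $\min(1,s_k^{(a)})$. In particular, almost surely*

$$\mathcal A_\chi\supseteq\Big\{k:\ p_k\prod_{b\in\mathcal B(k)}\varphi_{k,b}(\xi_b)\ge1\Big\},\qquad\text{and}\qquad E|\mathcal A_a|\le(2G)^{b_0}\sum_kp_k .\tag{2}$$

*A block with no active test at the start of its stage is quiet, and each draw in (c) succeeds with probability at least $1/2$.*

PROOF. We use induction on $a$; the case $a=0$ holds by construction. Condition on the contents before stage $a$. We claim that the output for each block $b$ of stage $a$ has law $\Pi_b$.

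This is clear in case (a). Otherwise, by the induction hypothesis, step (b) is entered with probability $\pi$. For $k\in I$, the probability that $k$ is picked and $(\xi,I)$ is accepted is

$$\pi\cdot\frac{s_k}{2G\pi}\cdot\frac{\varphi_{k,b}(\xi)P_b(\xi)}{|I|\max(1,s_k(\xi))}\prod_{k'\in I\setminus\{k\}}\min(1,s_{k'}(\xi))\prod_{k'\in I_b\setminus I}\{1-\min(1,s_{k'}(\xi))\}.$$

Since $s/\max(1,s)=\min(1,s)$, this equals $\Pi_b(\xi,I)/|I|$. Summing over $k\in I$ gives $\Pi_b(\xi,I)$ for every nonempty $I$. The remaining mass is therefore $\Pi_b(I=\emptyset)$, and (c) distributes it correctly. This proves the claim.

The sets $I_b$ in one stage are disjoint. Hence the outputs for different blocks, and the statuses of the tests not involved in the stage, are conditionally independent. This completes the induction.

Now (2) follows from $Es_k^{(a)}\le s_k^{(0)}$. A test with score at least one is active, so case (a) requires an active test. Finally, for a quiet block, $\Pi_b(I\ne\emptyset)\le\sum_{k\in I_b}s_k/(2G)\le1/2$. □

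Next we discretize the bootstrap process. Put $\rho=L^{16}$. The *cubes of level $i$* are the half-open cubes of side $\rho^{-i}$ that partition $U$. For $h\in\mathcal H$, define $j=j(h)$ by $\rho^{-j-1/2}<h\le\rho^{-j+1/2}$, and call the cubes of level $j+1$ the *cells* for $h$. With $J=1+\max_{h\in\mathcal H}j(h)$, we have

$$j\ge2,\qquad hL^{-24}\le\rho^{-j-1}\le hL^{-8},\qquad \rho^{-j+1}\ge hL^8,\qquad \rho^{Jd}\le nL^{24d-\kappa}.\tag{3}$$

Let $E_n$ be the event that $|F_n(Q)/F(Q)-1|\le1/L$ for all cubes $Q$ of level at most $J$. By (A), (3) and Bernstein's inequality, $P(E_n^c)$ is negligible. For a function $g$ vanishing outside $U$, let $g^{(i)}$ equal the $F_n$-average of $g$ on each cube of level $i$, and zero outside $U$.

Fix a set $\mathcal H_0\subset\mathcal H$ of at most $L^{10}$ bandwidths. For $h\in\mathcal H_0$, let $\mathcal R(h)$ be the set of cells that meet $T$, and choose $t_R\in R\cap T$ for each of them. The dependence on $h$ is suppressed in the notation.

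Let $S_R$ be the union of the cells $Q$ whose centers $x_Q$ satisfy $|x_Q-t_R|\le L^2h$. Put $K_R=K((t_R-x_Q)/h)$ on each such $Q$, and $K_R=0$ elsewhere. Define

$$g_R=\frac{K_R}{(n\int K_R\,dF_n)^{1/2}},\qquad \sigma_R^2=n\int g_R^2\,dF_n,$$

$$Z_R=\int g_R\,d(W-nF_n),\qquad Y_R=\int\big(g_R-g_R^{(j-1)}\big)\,dW.$$

Finally, put $\beta=(nh^d)^{-1/2}\le L^{-\kappa/2}$ and $\Lambda=L^{27d+4}$, and choose a threshold $u_h\ge0$ such that

$$\Lambda\le\sum_{R\in\mathcal R(h)}\exp\{-u_h^2/(2\sigma_R^2)\}\le2\Lambda.\tag{4}$$

**Lemma 2** *Suppose that (A) and (B) hold and that $E_n$ occurs. Then $\sup|g_R|\le C\beta$ and $c\le\sigma_R^2\le C$. A solution of (4) exists, and every solution satisfies $u_h^2\le C\log n$. Outside an event of $P^*$-probability at most $\varepsilon_n$, the following statements hold for all $h\in\mathcal H_0$, all $R\in\mathcal R(h)$ and all cubes $Q$ of level at most $J$.*

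*(i) $|W(Q)/(nF_n(Q))-1|\le L^{-2}$, $\ |Z_R|\le L$, and $|Y_R-Z_R|\le L^{-2}$.*

*(ii) If $t\in R\cap T$ and $h/(1+L^{-8})\le h'\le h$, then $\Gamma^*(t;h')$ and $\widehat\Gamma^*(t;h')$ are within $3L^{-2}$ of $Z_R$, and $f_n(t;h')$ and $f_n^*(t;h')$ lie in $[c,C]$.*

*(iii) $\max_{R\in\mathcal R(h)}Z_R\ge u_h+1/L$.*

PROOF. Put $e_R(x)=\exp\{-|t_R-x|/(2h)\}$. Summing over cells, and using the positive distance from $T$ to $U^c$, we find $\int e_R\,d(F+F_n)\le Ch^d$. For $(t,h')$ as in (ii), assumption (B) and (3) give

$$|K_R(x)|\le Ce_R(x),\qquad |K((t-x)/h')-K_R(x)|\le CL^{-8}e_R(x).\tag{5}$$

The second bound follows from the Lipschitz condition on $S_R$, and from the exponential decay of $K$ off $S_R$.

Since $K_R$ is constant on cells, $|\int K_R\,d(F_n-F)|\le Ch^d/L$. Thus both $h^{-d}\int K_R\,dF_n$ and $f_n(t;h')$ equal $Ef_n(t_R;h)+O(1/L)$, and so lie in $[c,C]$. The upper bounds on $g_R$ and $\sigma_R^2$ follow. The lower bound on $\sigma_R^2$ holds because $|K|$ is bounded away from zero on some fixed cube. Also, $2\Lambda\le|\mathcal R(h)|\le n$ for large $\kappa$, which gives the assertions about $u_h$.

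*Proof of (i) and (ii).* If $\sup|g|\le C\beta$ and $n\int g^2dF_n\le v$, Bernstein's inequality gives

$$P^*\Big\{\Big|\int g\,d(W-nF_n)\Big|>y\Big\}\le2\exp\{-y^2/(2v+C\beta y)\}.\tag{6}$$

There are at most $n$ pairs $(h,R)$, so (6) yields $|Z_R|\le L$ for all of them outside an event of negligible probability. The bound on $W(Q)$ follows in the same way from the binomial case of Bernstein's inequality.

Next, $Z_R-Y_R=\int g_R^{(j-1)}d(W-nF_n)$. With the minimum taken over cubes of level $j-1$,

$$n\int\big(g_R^{(j-1)}\big)^2dF_n\le\frac{n(\int|g_R|\,dF_n)^2}{\min_QF_n(Q)}\le CL^{-8d}.$$

Hence (6), with $y=L^{-2}$, completes the proof of (i).

Write $\Gamma^*(t;h')=\int\gamma\,d(W-nF_n)$, where $\gamma(x)=K((t-x)/h')/\{n(h')^df_n(t;h')\}^{1/2}$. By (5), $|\gamma-g_R|\le C\beta L^{-8}e_R$, and so $n\int(\gamma-g_R)^2dF_n\le CL^{-16}$. Apply (6) with $y=L^{-2}$ on an $n^{-3}$-net of the pairs $(t,h')$. The net has polynomial size, and $\Gamma^*$ is Lipschitz in $(t,h')$ with constant at most $Cn\beta/h\le Cn^2$. Therefore $|\Gamma^*-Z_R|\le2L^{-2}$ throughout. Consequently $f_n^*/f_n=1+O(L\beta)$ and $|\widehat\Gamma^*-\Gamma^*|\le CL^2\beta\le L^{-2}$. This proves (ii).

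*Proof of (iii).* Replace $W$ temporarily by a Poisson process with intensity $nF_n$. Put $x=u_h+1/L$ and $\theta=x/\sigma_R^2=O(\sqrt L)$. The cumulant generating function of $Z_R$ satisfies

$$\psi(\theta)=n\int(e^{\theta g_R}-1-\theta g_R)\,dF_n=\theta^2\sigma_R^2/2+O(L^{3/2}\beta).$$

Under the tilted law with density $e^{\theta Z_R-\psi(\theta)}$, the variable $Z_R$ is a shifted compound Poisson variable. Its mean is $x+O(L\beta)$, its variance is $\sigma_R^2+O(\sqrt L\beta)$, and its jumps are bounded by $C\beta$. By infinite divisibility and the Berry–Esseen theorem, its distribution function is within $O(\beta)$ of the corresponding normal one. The interval $[x,x+L^{-1/2}]$ therefore has tilted probability at least $cL^{-1/2}$. Undoing the tilt gives

$$P_{\rm Poisson}\{Z_R\ge x\}\ge cL^{-1/2}\exp\{-u_h^2/(2\sigma_R^2)\}.$$

Divide the cells into at most $L^{27d}$ classes according to their coordinate indices modulo $3L^{26}$. By (3), the sets $S_R$ within one class are disjoint, so the corresponding $Z_R$ are independent. By (4), some class contributes at least $L^4$ to the sum there. Hence

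$$P_{\rm Poisson}\Big\{\max_RZ_R<x\Big\}\le\exp(-cL^{7/2}).$$

The Poisson process has exactly $n$ points with probability at least $1/(e\sqrt n)$, and given this event it is an Efron re-sample. This proves (iii). □

The last lemma is needed only for Theorem 2. Put $r=L^2$. Let $\Phi(y)$ be the vector of orthonormal tensor Legendre polynomials on $[0,1]^d$ of total degrees $1,\dots,r$. Both its dimension and its Euclidean norm $\|\Phi(y)\|$ are at most $D=(r+1)^d$.

**Lemma 3** *There is an integer $q=L^{O(1)}$ with the following property. Let $y_1,\dots,y_N$, with $q\le N\le n$, be i.i.d. on $[0,1]^d$ with density at least $f_0/f_1$, and let $\mu$ be their empirical measure. Outside an event of probability at most $\varepsilon_n$, one can compute in time $NL^{O(1)}$ a probability measure $\nu$ on $\{y_1,\dots,y_q\}$ such that $\int\Phi\,d\nu=\int\Phi\,d\mu$ and the following holds. For every integer $m\in[q/2,n]$, the sums of $\Phi$ over $m$ independent draws from $\mu$ and from $\nu$ can be coupled to lie within $e^{-L^2/2}$ of each other with probability at least $1-\varepsilon_n$.*

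PROOF. Put $w=4DL^2$. Let $\Psi$ be the vector of orthonormal Legendre polynomials of total degree at most $rw$, including the constant. Let $\mu_q$ be the empirical measure of $y_1,\dots,y_q$, put $H=\int\Psi\Psi^{\top}d\mu_q$, and define

$$\nu(\{y_i\})=\frac1q\Big\{1+\Psi(y_i)^{\top}H^{-1}\int\Psi\,d(\mu-\mu_q)\Big\}.$$

Then $\int\Psi\,d\nu=\int\Psi\,d\mu$. The dimension and norm of $\Psi$ are $L^{O(1)}$, and the eigenvalues of $EH$ are at least $f_0/f_1$. By Hoeffding's inequality, the entries of $H-EH$ and of $\int\Psi\,d(\mu-\mu_q)$ are at most $L^{O(1)}q^{-1/2}$ in absolute value, outside an event of negligible probability. If $q$ is a sufficiently large power of $L$, then $H$ is invertible and $\nu$ is a probability measure with $\nu\ge\mu_q/2$.

We next prove a Cramér condition. Let $\|\zeta\|\ge1/D$ and $p=\zeta^{\top}\Phi$. Since $p$ has integral zero and $L_2$ norm $\|\zeta\|$, we have $\lambda:=\max_i\sup|\partial_ip|\ge1/(dD)$.

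Markov's inequality bounds each partial derivative of a polynomial of degree at most $r$ on $[0,1]^d$ by $2r^2$ times the supremum of its absolute value. So, for some $i$, there is a subcube of side $\omega=1/(4dr^2)$ on which $\lambda/2\le|\partial_ip|\le\lambda$. The integral of $1-\cos z$ over any interval of length $l$ is at least $l-2|\sin(l/2)|\ge c\min(l,l^3)$. Substituting $z=p(y)-a$ along the $i$th coordinate gives, for every real $a$,

$$\int_{[0,1]^d}\{1-\cos(p(y)-a)\}\,dy\ \ge\ c\,\omega^d\min(1,\lambda^2\omega^2)\ \ge\ cL^{-8d-8}.$$

Thus, with $\eta=L^{-8d-9}$, the expectation of $1-\cos(\zeta^{\top}\Phi(y_1)-a)$ is at least $4\eta$.

The set $\{1/D\le\|\zeta\|\le e^{2L^2}\}\times[0,2\pi]$ has an $\eta/(2D)$-net of size $\exp(L^{O(1)})$. Enlarge $q$ and apply Hoeffding's inequality on this net. Outside an event of negligible probability, the $\mu$- and $\mu_q$-averages are at least $2\eta$ on the whole set, and the $\nu$-average is at least $\eta$. The characteristic functions $\hat\mu$ and $\hat\nu$ of $\Phi$ therefore have modulus at most $1-\eta$ for $1/D\le\|\zeta\|\le e^{2L^2}$.

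The moments of $\Phi$ under $\mu$ and $\nu$ agree up to order $w$. For $\|\zeta\|\le1/D$, Taylor's formula then gives $|\hat\mu(\zeta)-\hat\nu(\zeta)|\le2/(w+1)!$. Combining the two ranges, and taking $q$ large enough, we obtain

$$\sup_{\|\zeta\|\le e^{2L^2}}|\hat\mu(\zeta)^m-\hat\nu(\zeta)^m|\le\max\Big\{\frac{2n}{(w+1)!},\ 2e^{-\eta q/2}\Big\}\le e^{-3DL^2}.$$

Add to each of the two sums an independent centered normal vector with covariance $\tau^2$ times the identity, where $\tau=e^{-L^2}$. By Fourier inversion, the resulting densities differ everywhere by at most

$$\tau^{-D}\big\{e^{-3DL^2}+2e^{-1/(4\tau^2)}\big\}\le2e^{-2DL^2}.$$

Both laws have negligible mass outside the cube of side $2nD+2$ centered at the origin, whose volume is at most $e^{DL^2}$. Their total variation distance is therefore negligible.

Couple the smoothed sums maximally, and draw the original sums from their conditional laws. When the smoothed sums agree, the original ones differ by at most the sum of the norms of the two normal vectors. This exceeds $e^{-L^2/2}$ with negligible probability. □

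### 2.3 Proofs of the theorems

PROOF OF THEOREM 1

We work on $E_n$. Let $\mathcal H_0$ consist of the numbers $L^{-\kappa}(1+L^{-8})^{-i}$, $i\ge0$, that belong to $\mathcal H$. There are at most $L^{10}$ of them.

*The blocks.* Each call starts by drawing the multinomial counts of $U^c$ and of the cubes of level one. We apply Lemma 1 conditionally on these counts.

A block is a cube $b$ of level $i\in\{0,\dots,J-2\}$, and its content is the list of counts $W(Q)$ of its subcubes of level $i+2$. Given the counts of level $i+1$, these contents are independent. Indeed, each cube $Q'$ of level $i+1$ divides its count multinomially among its children $Q$, with probabilities $F_n(Q)/F_n(Q')$.

Give each block one of $2^d$ colors according to the parities of its coordinate indices. A stage consists of the blocks of one level and one color. Stages are ordered first by level and then by color.

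*The tests.* A test is a triple $k=(h,R,\pm)$ with $h\in\mathcal H_0$ and $R\in\mathcal R(h)$. For this test, put $g=\pm g_R$ and $\theta=u_h/\sigma_R^2$. Let $\mathcal B(k)$ consist of the blocks of levels $j-2$ and $j-1$ that meet $S_R$.

The diameter of $S_R$ is at most $3L^2h<\rho^{-j+1}$. Hence $\mathcal B(k)$ contains at most one block per stage, and we may take

$$b_0=2^{d+1},\qquad G=2\cdot3^dL^{10}\rho^{3d}.$$

For $b\in\mathcal B(k)$ of level $i$, define

$$\Delta_{k,b}=\int_b\big(g^{(i+2)}-g^{(i+1)}\big)\,dW,\qquad \varphi_{k,b}=\frac{e^{\theta\Delta_{k,b}}}{E_{P_b}e^{\theta\Delta_{k,b}}},\qquad p_k=\exp\Big\{-\Big(1-\frac1L\Big)\frac{u_h^2}{2\sigma_R^2}\Big\}.$$

The content $\xi_b$ determines the counts of level $i+1$ in $b$, so it determines $\varphi_{k,b}$. Under $\varphi_{k,b}P_b$ the splits are still independent and multinomial, now with probabilities proportional to $F_n(Q)\exp\{\theta g^{(i+2)}(Q)\}$. Evaluating $\varphi_{k,b}$ and drawing from $P_b$ or $\varphi_{k,b}P_b$ thus take expected time $L^{O(1)}$.

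Since $u_h^2\le CL$, (4) gives $\sum_kp_k\le CL^{10}\Lambda$. By (2),

$$E^*|\mathcal A_a|\le L^{O(1)}\qquad\text{for every }a.\tag{7}$$

*The output and its accuracy.* For $h\in\mathcal H_0$, let $V(h)$ be the largest $|Z_R|$ among the tests $(h,R,\pm)$ in $\mathcal A_\chi$, or zero if there are none. Put $V(h')=V(h)$ for $h/(1+L^{-8})<h'\le h$.

By Lemma 1, the counts have exactly their law under Efron's bootstrap. Complete them to an Efron re-sample, and suppose that (i)–(iii) of Lemma 2 hold.

Since $g=g^{(j+1)}$, we have $\sum_{b\in\mathcal B(k)}\Delta_{k,b}=\pm Y_R$. Under $P_b$, the variable $\Delta_{k,b}$ is a sum of independent centered terms bounded by $C\beta$. Such a term, with variance $v$, has cumulant generating function at most $\theta^2ve^{C\theta\beta}/2$ at $\theta$. Using the bound on the counts in (i) and the orthogonality of martingale differences, we find

$$\begin{aligned}\sum_{b\in\mathcal B(k)}\log E_{P_b}e^{\theta\Delta_{k,b}}&\le\frac{\theta^2}{2}e^{C\theta\beta}(1+L^{-2})\,n\int\big\{(g^{(j)}-g^{(j-1)})^2+(g-g^{(j)})^2\big\}\,dF_n\\&\le\Big(1+\frac1L\Big)\frac{\theta^2\sigma_R^2}{2}.\end{aligned}$$

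Therefore

$$p_k\prod_{b\in\mathcal B(k)}\varphi_{k,b}\ge\exp\{\theta(\pm Y_R-u_h)\}.$$

By (2), every cell with $|Y_R|\ge u_h$ has a test in $\mathcal A_\chi$. In view of (i) and (iii), for $L\ge7$,

$$|Z_R|\ge\max_{R'\in\mathcal R(h)}|Z_{R'}|-6L^{-2}\quad\Longrightarrow\quad R\text{ has a test in }\mathcal A_\chi.\tag{8}$$

In particular, $V(h)=\max_{R\in\mathcal R(h)}|Z_R|$. By (ii), the error in Theorem 1 is at most $3L^{-2}\le1/L$.

*The preprocessing.* Count the data in the cubes of level $J$. From these counts, compute the coarser counts, the functions $g_R^{(i)}$ used above, the variances and the lists $I_b$. Find each $u_h$ by bisection on $[0,L]$; the logarithm of the sum in (4) is $CL$-Lipschitz there.

Store the list of tests with $s_k^{(0)}\ge1$, and the partial sums of $-\log(1-s_k^{(0)})$ over the other tests. By (3), the total time is $O(n)+\rho^{Jd}L^{O(1)}=O(n)$.

*The cost of a call.* Starting from any position in the list of partial sums, the next member of $\mathcal A_0$ can be found with one standard exponential variable and a binary search. Thus $\mathcal A_0$ is generated in time $O((1+|\mathcal A_0|)\log n)$.

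At each stage we visit only the blocks that have an active test. All other blocks are quiet, and their contribution to the next active set is known to be empty. The content of a quiet block is generated only when it is first needed, and is then stored in a search tree. Since each block has its own random numbers, this postponement does not change the output.

To treat a block $b$, we need the content of its parent and those of the earlier blocks of the tests in $I_b$. Each of these is a neighbor of $b$ of an earlier color, or the parent of $b$ or of a neighbor. Here two cubes of the same level are neighbors if their closures meet. These requests may trigger further requests, but a chain within one level has fewer than $2^d$ steps.

We claim that all blocks requested at a given level lie within $2^d$ steps of the ancestor of $b$ at that level. This is true at the level of $b$. If it is true at one level, then, since $\rho\ge2^d+1$, the parents requested from that level lie within one step of the next ancestor. Chains of colors add at most $2^d-1$ steps, which proves the claim. As $J\le L$, one visit generates at most $CL$ contents.

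There are at most $2^dL$ stages, and at most $|\mathcal A_{a-1}|$ blocks are visited at stage $a$. At the end, computing $Z_R$ for an active test requires only its blocks of level $j-1$. By (7), the expected number of contents generated is $L^{O(1)}$.

Each attempt in step (c) uses fresh random numbers and succeeds with conditional probability at least $1/2$. The expected time of a call is therefore $L^{O(1)}$. □

PROOF OF THEOREM 2

Given which observations fall in a cube $Q$, they are i.i.d. After $Q$ is rescaled to the unit cube, their density is at least $f_0/f_1$. On $E_n$, for large $\kappa$, every cube of level at most $J$ contains at least $q$ observations. Intersect $E_n$ with the event that the conclusion of Lemma 3 holds in all these cubes. The complement still has negligible probability.

Fix $h\in\mathcal H$. In each cell $Q$, replace $F_n$ by $F_n(Q)$ times the measure from Lemma 3, mapped back to $Q$. Call the resulting measure on $U$ $F_n'$. It is computed in time $nL^{O(1)}$.

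Run the sampler of Theorem 1 with $\mathcal H_0=\{h\}$. Given the cell counts, fill each cell $Q$ with $W(Q)$ independent draws from $F_n'(\cdot\mid Q)$, and call the resulting counting measure $W'$. The algorithm does this only in the cells contained in $S_R$ for some test in $\mathcal A_\chi$. Each such cell requires one multinomial vector with $q$ entries.

For the analysis, also fill every cell with $W(Q)$ draws from $F_n(\cdot\mid Q)$, coupled to the former draws by Lemma 3 whenever $W(Q)\ge q/2$. Do this independently across cells, and fill $U^c$ with draws from the observations lying there. This defines an Efron re-sample $W$. Outside an event of negligible probability, the conclusions of Lemma 2 hold and all the cell couplings succeed. We assume this from now on.

By (C), (3) and Taylor's formula, $K((t-x)/h)$ is approximated on any cell by a polynomial of degree $r$ in $x$, with error at most

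$$C_K^{r+2}(r+1)!\,(dL^{-8})^{r+1}\le e^{-L^2}.\tag{9}$$

The same is true with the roles of $t$ and $x$ exchanged. The approximating polynomial is bounded by $C$, so its vector of Legendre coefficients has norm at most $C$.

In each cell, $W$ and $W'$ have the same mass, and their sums of $\Phi$ differ by at most $e^{-L^2/2}$. Also, $F_n$ and $F_n'$ have the same moments there up to degree $r$. Finally, for $t\in R$, the kernel is at most $Ce^{-L^2}$ in absolute value off $S_R$. Hence the functions

$$\frac1{nh^d}\int_{S_R}K\Big(\frac{t-x}h\Big)\,dW'(x)\qquad\text{and}\qquad\frac1{h^d}\int_{S_R}K\Big(\frac{t-x}h\Big)\,dF_n'(x)$$

differ negligibly from $f_n^*(t;h)$ and $f_n(t;h)$, respectively, uniformly for $t\in R\cap T$.

For each cell $R$ with a test in $\mathcal A_\chi$, replace these two functions by their tensor Chebyshev interpolants $A_R$ and $B_R$ on $R$, of degree $r$ in each variable. This takes time $L^{O(1)}$. The additional error is negligible by (9), because the Lebesgue constant is $O((\log r)^d)$. Since $f_n$ and $f_n^*$ are bounded below, the functions

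$$\sqrt{nh^d}\,|A_R-B_R|/\sqrt{B_R}\qquad\text{and}\qquad\sqrt{nh^d}\,|A_R-B_R|/\sqrt{A_R}\tag{10}$$

differ negligibly from $|\Gamma^*|$ and $|\widehat\Gamma^*|$ on $R\cap T$. In particular, they are bounded by $2L$.

The supremum of the first function in (10) exceeds $x\ge0$ exactly when $nh^d(A_R-B_R)^2>x^2B_R$ somewhere in the box $R\cap T$. The second function is treated in the same way. Solvability of $s$ polynomial inequalities of degree at most $l$ in $d$ real variables can be decided with $(sl)^{O(d)}$ arithmetic operations and comparisons (Renegar (1992, Theorem 1.1)). Thus $L^2$ bisection steps on $[0,2L]$ give both suprema with negligible error, in time $L^{O(1)}$.

Let $V$ and $\widehat V$ be the respective maxima of these values over the cells with a test in $\mathcal A_\chi$, or zero if there are none. Suppose that $|\Gamma^*|$ or $|\widehat\Gamma^*|$ attains its maximum over $T$ in the cell $R$. Lemma 2(ii) gives $|Z_R|\ge\max_{R'}|Z_{R'}|-6L^{-2}$, so by (8) this cell is examined. Both errors are therefore negligible. The same operations are performed whether or not the couplings succeed, so (7) bounds the expected time by $L^{O(1)}$. □

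## 3 Examples

### 3.1 Confidence bands

Under the conditions of Theorem 2, draw $B$ replicates of $\widehat V$, where $B$ is at most a fixed power of $n$. Let $\hat c$ be one of their order statistics, and let $c^*$ be the same order statistic of the coupled Efron replicates. Then $P^*\{|\hat c-c^*|>\varepsilon_n\}\le B\varepsilon_n$ on $E_n$.

Fix any $A>0$. Outside an event of negligible probability, the band

$$f_n(t;h)\pm(\hat c+n^{-A})\sqrt{f_n(t;h)/(nh^d)},\qquad t\in T,$$

contains Efron's studentized band, and its critical value is larger by at most $2n^{-A}$. Any lower bound on the coverage of Efron's band therefore carries over, up to a negligible term. The expected cost of finding $\hat c$ is $O((n+B)(\log n)^\kappa)$, compared with $Bn$ draws for direct re-sampling.

### 3.2 Polynomial accuracy with fewer than $1/h$ operations

Let $d=1$ and $h=n^{-\delta}$ with $0<\delta<1$. Suppose that $K$ is continuously differentiable, has compact support and integrates to one, and that $f$ is continuous and positive near $T$. After rescaling, (A) and (B) hold. This includes the setting of Mojirsheibani (2021).

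Take $L=\lceil n^\gamma\rceil$ with $0<\gamma<\min(\delta,1-\delta)/\kappa$. Theorem 1 reproduces the full bootstrap, conditionally on the data, with error at most $n^{-\gamma}$ and expected cost $O(n^{\kappa\gamma})=o(1/h)$ per replicate. The exponent of the cost can be made arbitrarily small while the accuracy remains polynomial.

### 3.3 Many bandwidths

Adaptive bands (Chernozhukov et al. (2014)) and multiscale tests (Dümbgen and Spokoiny (2001)) involve suprema over bandwidths as well as locations. Under the conditions of Theorem 1, for any bounded penalty $a(h)$, the variable $\sup_{h\in\mathcal H}\{V(h)-a(h)\}$ is within $1/L$ of $\sup_{h\in\mathcal H}\{M^*(h)-a(h)\}$, outside an event of negligible probability. When $L=\lceil\log n\rceil$, the finest bandwidth in $\mathcal H$ has $n^{1-o(1)}$ windows, yet the curve $V$ is produced in polylogarithmic expected time.

**Concluding Remarks.** Under our assumptions, the cost of bootstrapping a maximal deviation need not be proportional to the re-sample size or to the number of windows. Once the data have been summarized, polylogarithmic work per replicate suffices. The theorems reproduce Efron's bootstrap, so they do not improve its statistical accuracy or address the bias of $f_n$. We have not optimized $\kappa$: the value given by the proofs is at least in the hundreds for $d=1$ and grows exponentially with $d$. We make no claim of faster computation at practical sample sizes.

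## References

Adler, R.J., Blanchet, J.H., Liu, J., 2012. Efficient Monte Carlo for high excursions of Gaussian random fields. Ann. Appl. Probab. 22, 1167-1214.

Anand, K., Jerrum, M., 2022. Perfect sampling in infinite spin systems via strong spatial mixing. SIAM J. Comput. 51, 1280-1295.

Bickel, P., Rosenblatt, M., 1973. On some global measures of the deviations of density function estimates. Ann. Statist. 1, 1071-1095.

Chernozhukov, V., Chetverikov, D., Kato, K., 2014. Anti-concentration and honest, adaptive confidence bands. Ann. Statist. 42, 1787-1818.

Deville, J.-C., Särndal, C.-E., 1992. Calibration estimators in survey sampling. J. Amer. Statist. Assoc. 87, 376-382.

Devroye, L., 1986. Non-Uniform Random Variate Generation. Springer, New York.

Dümbgen, L., Spokoiny, V.G., 2001. Multiscale testing of qualitative hypotheses. Ann. Statist. 29, 124-152.

Efron, B., 1979. Bootstrap methods: another look at the jackknife. Ann. Statist. 7, 1-26.

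Goldreich, O., Goldwasser, S., Nussboim, A., 2010. On the implementation of huge random objects. SIAM J. Comput. 39, 2761-2822.

Hall, P., 1991. On convergence rates of suprema. Probab. Theory Related Fields 89, 447-455.

Hall, P., 1992. The Bootstrap and Edgeworth Expansion. Springer, New York.

Hall, P., Wand, M.P., 1996. On the accuracy of binned kernel density estimators. J. Multivariate Anal. 56, 165-184.

Huang, C., Li, H., Cheng, L., Peng, W., 2018. A linear time algorithm for multiscale quantile simulation. arXiv:1804.10889.

Karp, R.M., Luby, M., Madras, N., 1989. Monte-Carlo approximation algorithms for enumeration problems. J. Algorithms 10, 429-448.

Kleiner, A., Talwalkar, A., Sarkar, P., Jordan, M.I., 2014. A scalable bootstrap for massive data. J. Royal Statist. Soc. Ser. B 76, 795-816.

Mojirsheibani, M., 2021. A note on the performance of bootstrap kernel density estimation with small re-sample sizes. Statist. Probab. Lett. 178, 109189.

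Naiman, D.Q., Priebe, C.E., 2001. Computing scan statistic p values using importance sampling, with applications to genetics and medical image analysis. J. Comput. Graph. Statist. 10, 296-328.

Renegar, J., 1992. On the computational complexity and geometry of the first-order theory of the reals. Part I. J. Symbolic Comput. 13, 255-299.

Sengupta, S., Volgushev, S., Shao, X., 2016. A subsampled double bootstrap for massive data. J. Amer. Statist. Assoc. 111, 1222-1232.

Walther, G., 2010. Optimal and fast detection of spatial clusters with scan statistics. Ann. Statist. 38, 1010-1033.
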